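# Skipping with Memory: A Sharp Memory–Variance Law for Random Walk Sampling at Low Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—When reading a node costs more than passing through it, a random walk crawler should skip most of its visits. Xu, Lee and Eun make this decision with independent coins, which add variance of order $1/p$ at sampling rate $p$. We ask how much memory it takes to do better. We consider an ergodic reversible walk with uniform stationary distribution, and all finite-state skipping policies that do not see the sampled values and remain consistent when the walk is reweighted. Let $V$ be the long-run covariance of the node frequencies when every visit is sampled. On a fixed graph, as $p\to0$, the least memory entropy needed to approach a covariance $\Sigma\succeq V$ is $(\operatorname{tr}(V\Sigma^{-1})+o(1))\log_2(1/p)$ bits. The lower bound holds in a non-asymptotic form that is uniform in the size of the graph. As the sampling cost $A$ grows, the best worst-case cost-based variance attainable with $A^{s+o(1)}$ states, for an integer $s\ge1$, converges to an explicit function of Kemeny's constant and the second eigenvalue. On large graphs with a fixed spectral gap, a constant number of bits per node makes this variance of order $\log A$, against order $A$ for independent coins.**

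## I. Introduction

A crawler that estimates an average over a social network pays one price to move through a user and a higher price to read that user's data. Xu, Lee and Eun [1] measure its accuracy by a *cost-based asymptotic variance*, the long-run variance per unit of budget. They study random skipping, in which every visit is sampled according to an independent coin, and they find the best sampling rate.

### A. Motivation

The variance under random skipping has two sources. One is the walk, which does not visit all nodes equally often. The other is the coins, which do not sample all nodes in proportion to their visits. Only the second source grows as the sampling rate $p$ falls.

The second source can be removed altogether. Give each of the $n$ nodes a counter, and sample it on every $k$-th visit. The number of samples at a node then differs from $1/k$ times its number of visits by less than one. In the long run this policy is as accurate, per step, as sampling everything, and it reads only a fraction $1/k$ of the visits. Its price is $n\log_2 k$ bits of memory.

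Thus the balance found in [1] is the zero-memory end of a larger tradeoff. How much memory does a skipping policy need in order to reach a given accuracy at a given rate? It is not clear that counters are the right answer. A policy could use approximate counters, share memory among nodes, or exploit the correlations of the walk.

### B. Related Work

Variances of thinned Markov chains are analyzed in [2]–[4]. Owen [3] optimizes the thinning period under a cost model close to that of [1]. These schedules do not use the history of visited states. History-dependent online thinning can greatly reduce discrepancy, as shown by Dwivedi et al. [5] with memory that grows with the sample. Per-node counters are also the idea behind rotor walks [6].

The closest lower bounds come from other problems. Alon, Gurel-Gurevich and Lubetzky [7] determine, up to constants, a tradeoff between choice and memory in balls-and-bins allocation. Braverman, Garg and Woodruff [8] show that estimating the majority of $N$ fair bits takes $\Omega(\log N)$ bits of memory. For $t\le N^c$ independent streams the bound is $\Omega(t\log N)$, even with a constant number of passes [9]. These results concern independent inputs and give orders of magnitude. We treat Markov inputs and arbitrary covariance targets, and obtain the exact leading constant. We know of no earlier memory lower bound for skipping along a Markov chain.

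Several ideas are borrowed. Summing, over time scales, the information that the present state holds about past inputs comes from [8]. Differentiating a consistency requirement is the Cramér–Rao argument, and the inequality $\Sigma\succeq V$ below is a form of the efficiency of empirical averages [10]. Bounding an adaptively chosen statistic by mutual information follows [11]. Time-sharing along a common eigenbasis to meet a trace bound appears in the work of Gill and Massar on quantum estimation [12].

### C. Our Contributions

We consider finite-state policies that do not see the sampled values and stay consistent when the walk is reweighted. The walk is ergodic and reversible, with uniform stationary distribution. Each policy has a long-run covariance $\Sigma$, and sampling every visit gives $V$.

We show that memory is governed by the single number $\operatorname{tr}(V\Sigma^{-1})$. On a fixed graph, as $p\to0$, this is the exact coefficient of $\log(1/p)$ in the least memory entropy (Theorems 1 and 2). The key observation is that sample counts are integers. As a result, the state of a policy nearly determines its accumulated error over about $1/p^2$ steps, and that error must be correlated with the walk at every time scale.

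We then derive the limit of the optimal cost-based variance for expensive samples (Corollary 2), and extend the law to the simple random walk (Theorem 3). Finally, we give a policy that needs no knowledge of the edges. On large graphs with a spectral gap and expensive samples it is optimal up to a constant, and this constant tends to one as the gap does (Corollary 3).

As in [1], all variances are limits in which the budget grows on a given graph. We make no claim about budgets too small for nodes to be revisited.

## II. Preliminaries

### A. Theoretical Background

Let $\{X_t\}$ be an irreducible, aperiodic, reversible chain on $n\ge2$ nodes with transition matrix $P$. Except in Section III-D, its stationary distribution is the uniform one, $\mathbf u$, as for the Metropolis–Hastings random walk. Write $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ for the eigenvalues, and set
$$
\tau=\frac1{1-\max_{j\ge2}|\lambda_j|},\qquad v_j=\frac{1+\lambda_j}{1-\lambda_j},\qquad \mathcal K=\sum_{j\ge2}\frac1{1-\lambda_j}.
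$$
Here $\mathcal K$ is Kemeny's constant, and $\sum_{j\ge2}v_j=2\mathcal K-n+1$.

Let $\mathbb R^n_0$ be the space of vectors with zero sum. Traces, inverses, norms and the positive semidefinite order $\succeq$ refer to operators on this space. We write $e_x$ for the $x$-th unit vector and $\mathbf I$ for the identity. Entropies are in nats.

For $f\in\mathbb R^n_0$, the average of $f$ along the walk has asymptotic variance $f^{\mathsf T}Vf$, where
$$
V=\tfrac1n(\mathbf I+P)(\mathbf I-P)^{-1}.
$$

### B. Random Skipping

Following [1], sampling node $i$ costs $a(i)$ and skipping it costs $b(i)$, with $0<b(i)\le a(i)$. The stationary means of these costs are $A$ and $B$. Sampling each visit independently with probability $q$ gives the cost-based asymptotic variance
$$
\big(B+(A-B)q\big)\,f^{\mathsf T}\Sigma_qf,\qquad \Sigma_q=V+\Big(\frac1q-1\Big)\frac{\mathbf I}{n}. \tag{1}
$$
This is Theorem 2 of [1] in matrix form. For a fixed walk and nonconstant $f$, its minimum over $q$ grows linearly in $A$.

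## III. Memory vs. Variance

### A. Mathematical Model

A *policy* has a finite set of $m$ states. On arriving at $X_t$ in state $S_{t-1}$, it draws a new state $S_t$ and a decision $\omega_t\in\{0,1\}$ from a law that depends only on $(S_{t-1},X_t)$. It samples the node if $\omega_t=1$. The update rule is arbitrary, and fresh randomness is free. The estimator is the plain average of the sampled values.

For $\psi\in\mathbb R^n$, let $P_\psi(x,y)\propto P(x,y)e^{\psi(y)}$. This is a reversible walk on the same graph, with node weights $e^{\psi}$. Let $\pi_\psi$ be its stationary distribution. We call a policy *consistent* if, under every $P_\psi$, it takes infinitely many samples and their empirical distribution converges almost surely to $\pi_\psi$.

Random skipping and per-node counters are consistent. Some condition of this kind is needed. Without it, a policy could wait for node 1, then for node 2, and so on, and report the uniform average whatever the walk does.

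The chain $Y_t=(X_t,S_t)$ eventually enters a closed class, and these classes are the same for all $\psi$. We fix any such class and take $\{Y_t\}$ stationary under $P$. The *rate* is $p=\mathbb P\{\omega_t=1\}$. The *memory* is the entropy $H(S)$ of $S_t$, so $H(S)\le\ln m$. The *covariance* is
$$
\Sigma=\lim_{T\to\infty}\frac1{p^2T}\operatorname{Cov}\Big(\sum_{t=1}^T\xi_t\Big),\qquad \xi_t=\omega_t(e_{X_t}-\mathbf u).
$$
All proofs are in the Appendix.

*Proposition 1:* Every consistent policy has $\Sigma\succeq V$. If it runs until a budget $M$ is spent, then $\sqrt M$ times its estimation error for $f\in\mathbb R_0^n$ converges in distribution, as $M\to\infty$, to a centered Gaussian with variance
$$
\Psi(f)=\big(B+(A-B)p\big)f^{\mathsf T}\Sigma f. \qquad\square
$$

We write $\Psi_{\max}=(B+(A-B)p)\,n\|\Sigma\|$ for the largest value of $\Psi(f)$ over functions of unit variance.

### B. Asymptotic Variance Under Memory Constraint

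For $\Sigma\succeq V$, define
$$
D(\Sigma)=\operatorname{tr}(V\Sigma^{-1})\in(0,n-1].
$$
In a basis that diagonalizes both $V$ and $\Sigma$, this is the sum of the efficiencies of the basis functions, relative to sampling every visit.

*Theorem 1:* There is an absolute constant $C$ such that every consistent policy satisfies
$$
H(S)+\ln n\ \ge\ D(\Sigma)\Big(\ln\frac1p-C\ln\kappa\Big),\qquad \kappa=1+\tau+\operatorname{tr}\Sigma+\ln\frac1p. \qquad\square
$$

The trace of $\Sigma$ is at most $n\|\Sigma\|$, the worst per-step variance of a unit-variance function. Hence $\kappa$ has no direct dependence on $n$, and the bound is useful on large graphs. For per-node counters, $D=n-1$, so their cost of $\ln(1/p)$ nats per node cannot be improved to first order.

### C. Optimal Policy

*Theorem 2:* Fix $P$ and a symmetric $\Sigma^\circ\succeq V$. As $p\to0$, there are consistent policies with rate at most $p$ and covariance $\Sigma\preceq(1+o(1))\Sigma^\circ$ such that
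$$
H(S)\le D(\Sigma^\circ)\ln\frac1p+O\Big(\ln\ln\frac1p\Big),\qquad 
\ln m\le\lceil D(\Sigma^\circ)\rceil\ln\frac1p+O\Big(\ln\ln\frac1p\Big).
$$
The implied constants depend on $P$ and $\Sigma^\circ$. □

The policy keeps running sums of a few basis functions along the walk, and changes this selection rarely. From time to time it converts the sums into samples. It is tuned to $P$, although it is consistent for every ergodic walk. Its purpose is to show that Theorem 1 is tight.

The two theorems identify $D(\Sigma^\circ)$ as the exact memory exponent of any target. A natural target is random skipping at a higher rate.

*Corollary 1:* Fix $P$ and $q\in(0,1]$. Among consistent policies with rate at most $p\to0$ and covariance at most $(1+o(1))\Sigma_q$, the least possible value of $\liminf H(S)/\ln(1/p)$ is
$$
\sum_{j\ge2}\frac{q(1+\lambda_j)}{1-(1-2q)\lambda_j}. \qquad\square
$$

We next return to cost. One counter with range about $A$ multiplies the number of states by about $A$. A bound of $A^{s+o(1)}$ states therefore allows $s$ such counters, plus lower-order storage.

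*Corollary 2:* Fix $P$, $B$ and an integer $s\ge1$, and let $A\to\infty$. Among consistent policies with at most $A^{s+o(1)}$ states, the least possible value of $\liminf\Psi_{\max}$ is
$$
B\cdot\max\Big\{v_2,\ \frac{2\mathcal K-n+1}{s}\Big\}. \qquad\square
$$

The value $Bv_2$ is what the crawler would achieve if reading a node cost no more than skipping it. It is reached exactly when $s\ge(2\mathcal K-n+1)/v_2$. Below this threshold, the product of $s$ and the optimal variance is fixed by Kemeny's constant.

### D. Non-Uniform Stationary Distribution

Now let $P$ be ergodic and reversible with stationary distribution $\pi$. Replace $\mathbf u$ by $\pi$ in the definition of $\xi_t$. Let $V$ be the long-run covariance of $e_{X_t}-\pi$, and let the target be $\mathbb E_\pi(f)$.

*Theorem 3:* If $\pi$ has rational entries, then Proposition 1 and Theorems 1 and 2 remain true, with the constant $C$ now depending on $P$. □

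This covers the simple random walk, whose stationary distribution is proportional to degree. By the delta method, its reweighted estimator has variance $\Psi(\mathcal H)$, where $\mathcal H$ is the transformed function in Eq. (15) of [1]. The same matrix $\Sigma$ therefore describes that estimator.

## IV. Graph-Independent Sampling

We return to the uniform case and describe a simple policy that uses only node labels. Fix integers $1\le r\le n$ and $k\ge2$. Split the nodes into $r$ groups of size at most $\lceil n/r\rceil$, and watch the groups in cyclic order, each for a window of $nk^3$ steps.

At the start of a window, each watched node receives an independent uniform counter modulo $k$. A visit to a watched node increments its counter, and the node is sampled when the counter reaches zero. All other visits are skipped.

*Proposition 2:* This policy is consistent. It has rate $1/(rk)$ and at most $rn\,k^{\lceil n/r\rceil+3}$ states, and
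$$
n\|\Sigma\|\le r\Big(2\tau-1+\frac1{4k}\Big). \qquad\square
$$

Since Theorem 1 is uniform in $n$, we can compare this policy with all others when memory is a constant per node. Let $\Psi^*$ be the infimum of $\Psi_{\max}$ over consistent policies with $\ln m\le\beta n$.

*Corollary 3:* Fix $\beta,B,\tau_0,\epsilon>0$. For every sufficiently large $A$ there is an $n_0$ such that every walk with $n\ge n_0$ and $\tau\le\tau_0$ satisfies
$$
(1-\epsilon)\,\frac{2\mathcal K-n+1}{n}\ \le\ \frac{\beta\,\Psi^*}{B\ln A}\ \le\ (1+\epsilon)(2\tau-1). \qquad\square
$$

The ratio $(2\mathcal K-n+1)/n$ is at least $(n-1)/(n(2\tau-1))$. Thus $\Psi^*$ has order $B\ln A/\beta$. When the nontrivial eigenvalues tend to zero, the two bounds meet and the leading constant is one.

## V. Numerical Examples

The figures here are evaluations of the formulas above, not simulations. Table I lists the threshold $(2\mathcal K-n+1)/v_2$ of Corollary 2.

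TABLE I
Number of counters at which sampling becomes free in the worst case

| Walk | $v_2$ | Threshold |
|---|---|---|
| Complete graph with self-loops | $1$ | $n-1$ |
| Lazy walk on the hypercube | $2\log_2n-1$ | $\sim 3n/(2\log_2n)$ |
| Lazy walk on the cycle | $\sim2n^2/\pi^2$ | $\to\pi^2/3$ |

Walks with few slow modes need few counters. On a long cycle, one, two and three counters give about $3.29$, $1.64$ and $1.10$ times $Bv_2$, and four counters give $Bv_2$. These are limits as $A\to\infty$ on a fixed graph, and they do not count the lower-order storage.

For a finite cost, take a large complete graph with self-loops, $B=1$ and $A=1000$. By (1), random skipping has $\Psi_{\max}\ge1000$ at every rate. The policy of Section IV with $r=8$ and $k=256$ uses about one bit per node and has $\Psi_{\max}<12$.

## VI. Conclusion

For consistent finite-state skipping on a fixed graph, approaching covariance $\Sigma$ at a low rate $p$ takes $\operatorname{tr}(V\Sigma^{-1})\log_2(1/p)$ bits, to first order. With expensive samples, memory changes the growth of the cost-based variance from linear in the sampling cost to logarithmic or bounded. We have not determined the tradeoff at moderate rates, or the exponent when the stationary distribution is irrational.

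## Appendix

We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants that may change from line to line. We use the following standard consequence of the spectral gap. For the stationary walk and any functions $f_t$,
$$
\operatorname{Var}\Big(\sum_t f_t(X_t)\Big)\le(2\tau-1)\sum_t\mathbb E f_t(X_t)^2. \tag{2}
$$

### A. Proof of Proposition 1

Consistency gives $\mathbb E\xi_t=0$. Hence the Poisson equation $g(y)=\mathbb E[\xi_1+g(Y_1)\mid Y_0=y]$ has a solution with values in $\mathbb R_0^n$. Define
$$
\zeta_t=\xi_t+g(Y_t)-g(Y_{t-1}),\qquad N_t=e_{X_t}-P(X_{t-1},\cdot).
$$
Both are stationary martingale differences for the history of the walk and the policy. We have $\mathbb E\zeta_t\zeta_t^{\mathsf T}=p^2\Sigma$. Put
$$
\Gamma=\mathbb EN_tN_t^{\mathsf T}=\tfrac1n(\mathbf I-P^2),\qquad \Xi=\tfrac1n(\mathbf I+P),
$$
so that $V=\Xi\Gamma^{-1}\Xi$.

*Lemma 1:* $\mathbb E\zeta_tN_t^{\mathsf T}=p\,\Xi$. □

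*Proof:* Fix $\psi\in\mathbb R_0^n$. Let $\mathbb E_\epsilon$ and $p_\epsilon$ be the stationary expectation and the rate under $P_{\epsilon\psi}$, and keep $g$ unchanged. Stationarity and consistency give
$$
\mathbb E_\epsilon\zeta_1=\mathbb E_\epsilon\xi_1=p_\epsilon(\pi_{\epsilon\psi}-\mathbf u). \tag{3}
$$
The logarithmic derivative of $P_{\epsilon\psi}(X_0,X_1)$ at $\epsilon=0$ is $\langle\psi,N_1\rangle$. So $\mathbb E_\epsilon[\zeta_1\mid Y_0=y]$ vanishes at $\epsilon=0$ and has derivative $\mathbb E[\zeta_1\langle\psi,N_1\rangle\mid Y_0=y]$ there.

Also $\pi_\psi(x)\propto e^{\psi(x)}(Pe^{\psi})(x)$, so the derivative of $\pi_{\epsilon\psi}$ at zero is $\Xi\psi$. The stationary law of $Y_0$ and the rate are continuous in $\epsilon$. Divide (3) by $\epsilon$ and let $\epsilon\to0$. ∎

The covariance matrix of $(\zeta_t,N_t)$ is positive semidefinite. Its Schur complement gives $p^2\Sigma\succeq p^2\Xi\Gamma^{-1}\Xi=p^2V$.

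Node $i$ is sampled at rate $p/n$, so the long-run cost per step is $B+(A-B)p$. After $T$ steps, the estimation error is $\langle f,\sum_{t\le T}\xi_t\rangle/\sum_{t\le T}\omega_t$. The functional central limit theorem for $\sum_t\zeta_t$, evaluated when the budget runs out, completes the proof. ∎

### B. Proof of Theorem 1

Let $W=\sum_{t=1}^T\zeta_t$, so that $\mathbb E|W|^2=Tp^2\operatorname{tr}\Sigma$. The first lemma says that $Y_0$ and $Y_T$ nearly determine $W$.

*Lemma 2:* There is a finite-valued random variable $Z$ such that $W$ is a function of $(Y_0,Y_T,Z)$ and
$$
H(Z)\le12\,p\sqrt{nT\operatorname{tr}\Sigma}. \qquad\square
$$

*Proof:* Let $\Lambda=\{z-\bar z\mathbf 1:z\in\mathbb Z^n\}$, where $\bar z$ is the mean of the entries of $z$. This is a lattice, and it contains every $\xi_t$. Hence $W$ lies in the coset $g(Y_T)-g(Y_0)+\Lambda$.

Let $U$ be a shortest vector of this coset, chosen as a function of $(Y_0,Y_T)$. Then $|U|\le|W|$. Write $W-U=Z-\bar Z\mathbf 1$ with $Z\in\mathbb Z^n$ and $-\frac12<\bar Z\le\frac12$. Since $|Z_i-\bar Z|\ge|Z_i|/2$, we get $|Z|\le2|W-U|\le4|W|$.

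For $b>0$, compare the law of $Z_i$ with the law proportional to $e^{-b|j|}$ on $\mathbb Z$. This gives
$$
H(Z_i)\le b\,\mathbb E|Z_i|+\ln\coth(b/2)\le b\,\mathbb EZ_i^2+2/b.
$$
Summing over $i$ and optimizing $b$ yields $H(Z)\le2\sqrt{2n\,\mathbb E|Z|^2}$, and the claim follows. ∎

The second lemma converts prediction of the walk into information, with the sharp constant.

*Lemma 3:* Let $\ell\ge n$ and $N=\sum_{t=1}^\ell N_t$. For any finite-valued random variable $O$, put $\bar N=\mathbb E[N\mid Y_0,O]$. Then
$$
I(O;X_1,\dots,X_\ell\mid Y_0)\ \ge\ \frac1{2\ell}\,\mathbb E\big[\bar N^{\mathsf T}\Gamma^{-1}\bar N\big]-C\tau^5n\,(n/\ell)^{1/5}. \qquad\square
$$

*Proof:* Put $\rho=\ell/n$ and $\eta=\rho^{-2/5}\le1$. Let $\sigma_x(\psi)$ be the variance of $\psi$ under $P(x,\cdot)$, so that $\frac1n\sum_x\sigma_x(\psi)=\psi^{\mathsf T}\Gamma\psi$. Let $L_x$ count the visits to $x$ among $X_0,\dots,X_{\ell-1}$.

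*Step 1: an exponential bound.* Fix $\psi\in[-\eta,\eta]^n$. Then $|\langle\psi,N_t\rangle|\le2\eta$. The inequality $e^y\le1+y+y^2e^{|y|}/2$, applied one step at a time, shows that
$$
F(\psi)=\langle\psi,N\rangle-\frac{e^{2\eta}}2\sum_xL_x\sigma_x(\psi)
$$
satisfies $\mathbb E[e^{F(\psi)}\mid Y_0]\le1$.

Now let $\psi\in[-\eta,\eta]^n$ be a function of $(Y_0,O)$. The Donsker–Varadhan inequality states that $\mathbb E_QF\le\mathrm{KL}(Q\|R)+\ln\mathbb E_Re^F$. Apply it with $Q$ the law of the path given $(Y_0,O)$ and $R$ its law given $Y_0$. It follows that the mutual information is at least $\mathbb EF(\psi)$.

We have $\sigma_x(\psi)\le\eta^2$, and $\mathbb E|L_x-\rho|\le\sqrt{2\tau\rho}$ by (2). Therefore
$$
\mathbb EF(\psi)\ge\mathbb E\Big[\langle\psi,\bar N\rangle-\frac\ell2\psi^{\mathsf T}\Gamma\psi\Big]-Cn\rho\eta^3-Cn\eta^2\sqrt{\tau\rho}. \tag{4}
$$
Both error terms are at most $C\sqrt\tau\,n\rho^{-1/5}$.

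*Step 2: the choice of $\psi$.* Let $\psi^*=(\ell\Gamma)^{-1}\bar N$, and obtain $\psi$ by clipping each entry of $\psi^*$ to $[-\eta,\eta]$. Complete the square and use $\Gamma\preceq\mathbf I/n$. The bracket in (4) is then at least
$$
\frac1{2\ell}\bar N^{\mathsf T}\Gamma^{-1}\bar N-\frac{\rho}{2\eta^2}\sum_i(\psi_i^*)^4. \tag{5}
$$

*Step 3: fourth moments.* We have $\psi_i^*=\rho^{-1}\mathbb E[\langle b,N\rangle\mid Y_0,O]$, where $b=(\mathbf I-P^2)^{-1}(e_i-\mathbf u)$ and $|b|\le\tau$. The Burkholder–Rosenthal inequality [13] gives
$$
\mathbb E\langle b,N\rangle^4\le C\,\mathbb E\Big(\sum_{t=1}^{\ell}\sigma_{X_{t-1}}(b)\Big)^2+C\sum_{t=1}^{\ell}\mathbb E\langle b,N_t\rangle^4.
$$
The function $x\mapsto\sigma_x(b)$ is at most $\tau^2$ and has mean at most $\tau^2/n$. By (2), the first expectation is at most $\tau^4\rho^2+2\tau^5\rho$. Since $|\langle b,N_t\rangle|\le2\tau$, the last sum is at most $4\tau^4\rho$.

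Jensen's inequality now gives $\mathbb E(\psi_i^*)^4\le C\tau^5\rho^{-2}$. The error term in (5) thus has mean at most $C\tau^5n\rho^{-1/5}$. ∎

*One time scale.* Let $h(T)=H(Y_T\mid Y_0)$, $D=D(\Sigma)$ and $n\le\ell\le T$. Apply Lemma 3 with $O=(Y_T,Z)$. Since $W$ is a function of $(Y_0,O)$, Lemma 1 and the orthogonality of martingale differences give
$$
\mathbb EW\bar N^{\mathsf T}=\mathbb EWN^{\mathsf T}=\ell p\,\Xi,\qquad \mathbb EWW^{\mathsf T}=Tp^2\Sigma.
$$
Taking a Schur complement, $\mathbb E\bar N\bar N^{\mathsf T}\succeq(\ell^2/T)\,\Xi\Sigma^{-1}\Xi$. Hence
$$
\frac1{2\ell}\mathbb E\big[\bar N^{\mathsf T}\Gamma^{-1}\bar N\big]\ge\frac{\ell}{2T}\operatorname{tr}(\Xi\Gamma^{-1}\Xi\,\Sigma^{-1})=\frac{\ell}{2T}D.
$$
On the other hand, the Markov property gives $h(T)-h(T-\ell)=I(Y_T;Y_1,\dots,Y_\ell\mid Y_0)$. Adding $Z$ to $Y_T$ raises a mutual information by at most $H(Z)$. Thus
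$$
h(T)-h(T-\ell)\ \ge\ \frac{\ell}{2T}D-C\tau^5n(n/\ell)^{1/5}-12p\sqrt{nT\operatorname{tr}\Sigma}. \tag{6}
$$

*Summing the scales.* Let $\epsilon=1/\kappa\le\frac12$ and $R=\kappa^{C_1}$, where $C_1$ is a large absolute constant. Define
$$
T_0=\lceil nR\rceil,\qquad \ell_k=\lceil\epsilon T_{k-1}\rceil,\qquad T_k=T_{k-1}+\ell_k.
$$
Then $\ell_k\ge n$ and $1+\epsilon\le T_k/T_{k-1}\le1+2\epsilon$. Let $k^*$ be the last index with $T_{k^*}\le n/(p^2R)$. If there is none, then $\ln(1/p)\le\ln(2R)$ and the theorem is trivial.

Sum (6) over $(T,\ell)=(T_k,\ell_k)$ for $1\le k\le k^*$. The left side telescopes to at most $h(T_{k^*})\le H(S)+\ln n$. Since $\epsilon\ln(1/p)\le1$, the main terms satisfy
$$
\sum_k\frac{\ell_k}{2T_k}\ge\frac{1-2\epsilon}2\ln\frac{T_{k^*}}{T_0}\ge\ln\frac1p-\ln(2R)-2.
$$
The two error terms are bounded by geometric series. Their total is at most
$$
C\tau^5n\,\epsilon^{-1}(\epsilon R)^{-1/5}+Cn\,\epsilon^{-1}\sqrt{\operatorname{tr}\Sigma/R}\ \le\ Cn\kappa^7R^{-1/5}.
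$$
Finally, $V\succeq\mathbf I/(2\tau n)$ and $\operatorname{tr}\Sigma^{-1}\ge(n-1)^2/\operatorname{tr}\Sigma$, so $D\ge n/(8\kappa^2)$. For large $C_1$ the total error is therefore at most $D$. This proves the theorem. ∎

### C. Proof of Theorem 2

Constants in $O(\cdot)$ depend only on $P$ and $\Sigma^\circ$. Choose a basis $\phi_1,\dots,\phi_{n-1}$ of $\mathbb R_0^n$ with
$$
\phi_j^{\mathsf T}V\phi_k=\mathbf 1_{\{j=k\}},\qquad \phi_j^{\mathsf T}\Sigma^\circ\phi_k=\mathbf 1_{\{j=k\}}/q_j.
$$
Then $0<q_j\le1$ and $\sum_jq_j=D^\circ:=D(\Sigma^\circ)$. Let $w_j\in\mathbb R_0^n$ be the dual basis, so that $e_x-\mathbf u=\sum_j\phi_j(x)w_j$.

We need a random index set $J$ with $\mathbb P\{j\in J\}=q_j$ and $|J|\le\lceil D^\circ\rceil$. Systematic sampling [14] provides one. Lay intervals of lengths $q_j$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. Put $\chi_j=\mathbf 1_{\{j\in J\}}/q_j$.

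*The policy.* Let $K=\lceil\ln(1/p)\rceil$ and $\delta=p^2/K^2$. The policy stores $J$, counters $\theta_j$ for $j\in J$, a ledger $z\in\mathbb Z^n$, one node and a mode. The counters and the ledger start at zero. All roundings below are randomized and unbiased, and all coins are independent.

In a *counting step* at node $x$, no sample is taken and the policy does the following.

1. For each $j\in J$, add to $\theta_j$ a rounding of $\phi_j(x)$ to the grid $K^{-1}\mathbb Z$.
2. With probability $p/n$, add $\mathbf 1$ to $z$. Call this a *sweep*.
3. Toss a coin with success probability $\delta$. If it succeeds, or if some $|\theta_j|\ge K/p$, perform a *flush*. That is, add to $z$ an integer rounding of $p\sum_{j\in J}\theta_jw_j/q_j$, and reset the counters. If the coin succeeded, also draw a new $J$.
4. If a sweep or flush occurred, store $x$ and begin a settlement with the next step.

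In a *settlement step* at node $y$, the policy first adds $1$ to $z_y$ with probability $p$, provided the settlement follows a flush. Then, if $z_y\ge1$, it samples $y$ and subtracts $1$ from $z_y$. The settlement ends with the first step at which $z=0$ and the walk is at the stored node.

No $|z_y|$ increases over a settlement step. So $|z|=O(K)$ and $|\theta_j|\le K/p+O(1)$ on every path, and the state space is finite. The vector of sample counts equals the total amount added to the ledger, less its current contents.

*Two structural facts.* Suppose the input is any ergodic chain $P'$, with stationary law $\pi'$.

First, each settlement is a closed loop of bounded conditional expected length. By the strong Markov property, the nodes $\tilde X_1,\tilde X_2,\dots$ seen in counting steps form a $P'$-chain. This chain is independent of the sets $J_1,J_2,\dots$ used in those steps.

Second, let $f$ have $\pi'$-mean zero, and solve $\hat f-P'\hat f=f$. Over a closed loop,
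$$
\sum_t f(X_t)=\sum_t\big(\hat f(X_t)-P'\hat f(X_{t-1})\big). \tag{7}
$$
So the sum of $f$ over post-flush settlement steps is a martingale with bounded increments, up to a bounded remainder.

*Consistency.* Suppose the first $T$ steps contain $T_c$ counting steps and $T_f$ post-flush settlement steps. Almost surely $\liminf T_c/T>0$. By the laws of large numbers for $(\tilde X_i,J_i)$ and for martingales, the ledger receives, up to $o(T)$:

- $pT_c\mathbf u$ from sweeps;
- $pT_c\sum_j\mathbb E_{\pi'}(\phi_j)w_j=pT_c(\pi'-\mathbf u)$ from flushes;
- $pT_f\pi'$ from settlement coins, by (7).

The sample counts are thus $p(T_c+T_f)\pi'+o(T)$. The policy is consistent, and its rate $p'$ is at most $p$.

*Time spent in settlements.* From now on the input is $P$. Between flushes, each $\theta_j$ is a martingale with bounded increments, plus $O(1)$. By Doob's inequality there is a $c>0$ such that each gap between flushes lasts at least $c/\delta$ counting steps, with conditional probability at least $\frac12$. Flushes therefore occur with frequency $O(\delta)$.

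A settlement has expected length $O(K/p)$ after a flush, and $O(1)$ otherwise. So post-flush settlements occupy a fraction $O(p/K)$ of all steps, and other settlements a fraction $O(p)$. In particular, $p'=p(1-O(p))$.

*Memory.* Given $J$, there are at most $K^{O(1)}p^{-|J|}$ states. The long-run mean of $|J|$ is $D^\circ$ over counting steps, and hence $D^\circ+O(p)$ over all steps. Both memory bounds follow.

*Covariance.* Let $f=\sum_jf_j\phi_j$ have unit norm. Sweeps contribute nothing to the sum of sampled values, because $\langle f,\mathbf 1\rangle=0$. Up to a remainder that is bounded for fixed $p$, this sum has four parts, each a martingale up to a bounded remainder.

The first part is
$$
p\sum_i\sum_jf_j\,\chi_j(J_i)\,\phi_j(\tilde X_i).
$$
At any fixed lag $l$, we have $\mathbb E[\chi_j(J_i)\chi_k(J_{i+l})]\to\mathbb E[\chi_j\chi_k]$ as $\delta\to0$. The covariances of the walk decay geometrically, so dominated convergence applies. The long-run variance of this part per counting step, divided by $p^2$, tends to
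$$
\sum_{j,k}f_jf_k\,\mathbb E[\chi_j\chi_k]\,\phi_j^{\mathsf T}V\phi_k=\sum_j\frac{f_j^2}{q_j}=f^{\mathsf T}\Sigma^\circ f.
$$
Its variance per step of the whole run is no larger.

The other three parts have the following long-run variances per step.

- Rounding the counter increments contributes $O(p^2/K^2)$.
- Rounding at flushes contributes $O(\delta)=O(p^2/K^2)$.
- Settlement coins contribute $O(p)$ per post-flush step, by (7), and so $O(p^2/K)$ overall.

By Minkowski's inequality,
$$
p'\sqrt{f^{\mathsf T}\Sigma f}\le p\big(\sqrt{f^{\mathsf T}\Sigma^\circ f}+o(1)\big),
$$
uniformly in $f$. Since $p'/p\to1$, this proves $\Sigma\preceq(1+o(1))\Sigma^\circ$. ∎

### D. Proofs of Corollaries 1 and 2

The sum in Corollary 1 equals $\sum_{j\ge2}v_j/(v_j+1/q-1)=D(\Sigma_q)$. The function $D$ is decreasing in $\Sigma$. For the policies in question, $\kappa$ is of the order of the logarithm of the inverse rate. Theorems 1 and 2 now give the two directions.

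For Corollary 2, Proposition 1 gives $n\|\Sigma\|\ge v_2$. Together with the definitions, this yields
$$
\Psi_{\max}\ge Bv_2,\qquad p\le\frac{\Psi_{\max}}{(A-B)v_2},\qquad \operatorname{tr}\Sigma\le\frac{\Psi_{\max}}B,\qquad D(\Sigma)\ge\frac{\operatorname{tr}V}{\|\Sigma\|}\ge\frac{B(2\mathcal K-n+1)}{\Psi_{\max}}. \tag{8}
$$
Along any sequence on which $\Psi_{\max}$ is bounded, we have $p=O(1/A)$. Theorem 1 then gives $D(\Sigma)\le s+o(1)$, and the lower bound follows from (8).

Conversely, let $w=\max\{v_2,(2\mathcal K-n+1)/s\}$ and $\Sigma^\circ=w\mathbf I/n$. Then $\Sigma^\circ\succeq V$ and $D(\Sigma^\circ)\le s$. Theorem 2 with $p=1/(A\ln A)$ uses at most $A^{s+o(1)}$ states and has $\Psi_{\max}\le Bw+o(1)$. ∎

### E. Proof of Theorem 3

Let $\Pi=\operatorname{diag}(\pi)$, and let $\Delta$ be a common denominator of the entries of $\pi$. Constants may now depend on $P$. The proofs above need only the following changes.

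*Proposition 1.* Use $\Gamma=\Pi-P^{\mathsf T}\Pi P$ and $\Xi=\Pi(\mathbf I+P)-2\pi\pi^{\mathsf T}$. Since $\pi_\psi(x)\propto\pi(x)e^{\psi(x)}(Pe^\psi)(x)$, Lemma 1 is unchanged. Ergodicity and reversibility make $\Gamma$ positive definite on $\mathbb R_0^n$. If $f$ has $\pi$-mean zero and $\hat f-P\hat f=f$, then $\Gamma\hat f=\Xi f$ and $f^{\mathsf T}Vf=\hat f^{\mathsf T}\Gamma\hat f$. Hence $V=\Xi\Gamma^{-1}\Xi$ still holds. Node $i$ is sampled at rate $p\pi(i)$.

*Lemma 2.* Use $\Lambda=\{z-(\mathbf 1^{\mathsf T}z)\pi:z\in\mathbb Z^n\}$, which is contained in $\Delta^{-1}\mathbb Z^n$. Take $Z=\Delta(W-U)$, so that $|Z|\le2\Delta|W|$.

*Lemma 3 and the summation.* Now $\sum_x\pi(x)\sigma_x(\psi)=\psi^{\mathsf T}\Gamma\psi$ and $\mathbb E|L_x-\ell\pi(x)|=O(\sqrt\ell)$. The increments of $N$ are bounded, so $\mathbb E(\psi_i^*)^4=O(\ell^{-2})$. The error in Lemma 3 is therefore $O(\ell^{-1/5})$. In the summation, use $D\ge c/\operatorname{tr}\Sigma$ for some $c>0$.

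*Theorem 2.* Add constants to the $\phi_j$, and to $f$, so that they have $\pi$-mean zero. Then $e_x-\pi=\sum_j\phi_j(x)w_j$. A sweep now occurs with probability $p/\Delta$ and adds the integer vector $\Delta\pi$, which is orthogonal to $f$. ∎

### F. Proofs of Proposition 2 and Corollary 3

The state consists of the position in a cycle of $rnk^3$ steps and at most $\lceil n/r\rceil$ counters. This gives the bound on $m$.

Given the path, the number of samples at a watched node in one window is an unbiased rounding of $1/k$ times its visits. These roundings are independent, and each has variance at most $\frac14$. An ergodic chain has its stationary frequencies along every residue class of times. So node $i$ is sampled at rate $\pi_\psi(i)/(rk)$ under $P_\psi$, which proves consistency and gives the rate.

Let $f\in\mathbb R_0^n$ have $|f|^2=n$. The roundings contribute variance at most $n/4$ per cycle to the sum of sampled values. The conditional mean of this sum is $k^{-1}\sum_tf_t(X_t)$, where $f_t$ is the restriction of $f$ to the group watched at time $t$. By (2), it contributes at most $(2\tau-1)nk$ per cycle. Dividing the total by $p^2\cdot rnk^3=nk/r$ proves Proposition 2.

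For the upper bound in Corollary 3, take $k=\lceil A\rceil$ and $r=\lceil(\ln k)/\beta\rceil+1$. Then $\ln m\le\beta n$ for large $n$, and
$$
\Psi_{\max}\le\Big(B+\frac1r\Big)\,r\,\Big(2\tau-1+\frac1{4k}\Big).
$$
This is at most $(1+\epsilon)(2\tau-1)B\ln A/\beta$ for large $A$.

For the lower bound, it suffices to consider policies with $\Psi_{\max}=O(\ln A)$. Since $v_2\ge1/(2\tau_0)$, the bounds (8) give $p=O(\ln A/A)$ and $\kappa=O(\ln(1/p))$, uniformly in $n$. Theorem 1 and (8) then yield
$$
\beta n+\ln n\ \ge\ (1-o(1))\,\frac{B(2\mathcal K-n+1)}{\Psi_{\max}}\,\ln A,
$$
where $o(1)\to0$ as $A\to\infty$, uniformly in $n$. Taking $n$ large completes the proof. ∎
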